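\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\hf}{\hat f}
\newcommand{\hb}{\hat\beta}

\title{The Compositional Kernel Model Selects Its Own Bandwidths:\\
A Sharp Threshold for the Ridge Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The compositional kernel model learns one weight, or inverse bandwidth, per coordinate by minimizing the same ridge objective that fits the predictor. We ask when this overfits a finite sample. For the Gaussian kernel, a regular design in $[0,1]^d$ and a regression function $f_*$ vanishing near the boundary, there is a sharp threshold at
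\[
\lambda_*=\frac{\sigma^2(\log n)^{d/2}}{\Gamma(1+d/2)\,\|f_*\|_2^2\,n}.
\]
With ridge $a^{d/2}\lambda_*$ and $a\ge1$, the global minimizer attains the minimax rate for every anisotropic smoothness, with no logarithmic loss, no validation and no penalty on the weights. With $a<1$, its error on smooth targets is $n^{-a+o(1)}$. For arbitrary designs we prove an oracle inequality with leading constant $1+\eps$. The Laplace kernel does not adapt in this way, even in one dimension.
\end{abstract}

\section{Introduction}

A standard rule of nonparametric regression is that a bandwidth must not be chosen by the training loss. Narrow kernels fit noise, so one holds out data or adds a complexity penalty, such as Mallows' $C_p$ or the log-determinant in the marginal likelihood.

The compositional kernel model studied by Ruan, Liu and Jordan~\cite{RLJ} does neither. It minimizes
\[
\J(\beta,\lambda)=\min_{f\in H}\ \E[(Y-f(\beta\circ X))^2]+\lambda\|f\|_H^2
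\]
over all $\beta\in\R^d$, where $H$ is a translation-invariant reproducing kernel Hilbert space (RKHS) and $\circ$ is the coordinatewise product. Each $\beta_j$ is an inverse bandwidth. Those authors prove that a finite minimizer exists when $X$ is continuous, and they give a discrete example in which the weights escape to infinity. Every sample is discrete, so it is not clear which behavior to expect from
\begin{equation}\label{eq:Jn}
\J_n(\beta,\lambda)=\min_{f\in H}\ \frac1n\sum_{i=1}^n(Y_i-f(\beta\circ X_i))^2+\lambda\|f\|_H^2 .
\end{equation}
This suggests the following question.
\begin{quote}
How much ridge stops the learned weights from chasing the noise? Can that amount be so small that the training objective chooses the right bandwidths by itself?
\end{quote}

\subsection{Overview of Main Results}

Let $Y=f_*(X)+\xi$, with Gaussian noise of variance $\sigma^2$. Let $\hf$ be the predictor obtained by minimizing~\eqref{eq:Jn} globally in $\beta$. We consider two problems.
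\begin{itemize}
\item[$\mathsf{(P1)}$] Is there one ridge, not depending on the smoothness of $f_*$, for which $\hf$ is rate optimal?
\item[$\mathsf{(P2)}$] What is the smallest such ridge, and what happens below it?
\end{itemize}
The answers depend on the kernel.

\begin{itemize}
\item (\emph{The Gaussian Kernel Tunes Itself}, Section~\ref{sec:any}). Suppose $|f_*|$ is bounded away from zero, which a shift of the response always achieves. Let $X$ have any distribution. Once $n\lambda$ exceeds a multiple of $(\log n)^d$, the expected excess risk is at most $(1+\eps)\inf_\beta[\J(\beta,\lambda)-\sigma^2]$ (Theorem~\ref{thm:oracle}). Hence $\hf$ adapts to smoothness, irrelevant variables and intrinsic dimension at once, up to logarithms. The loss remains $n^{o(1)}$ when $d=o(\log n)$.

\item (\emph{The Critical Ridge}, Section~\ref{sec:sharp}). For regular designs and targets vanishing near the boundary, we locate the transition exactly. Write $\lambda=a^{d/2}\lambda_*$, with $\lambda_*$ as in the abstract, and let $n^{-\alpha}$ be the minimax rate for the anisotropic smoothness of $f_*$. The excess risk is $O_P(n^{-\alpha})$ if $a>\alpha$, and it is $n^{-a+o_P(1)}$ if $a<\alpha$ (Theorem~\ref{thm:sharp}). Below the threshold, a constant factor in the ridge changes the \emph{exponent} of the rate.

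\item (\emph{The Laplace Kernel Does Not Adapt}, Section~\ref{sec:laplace}). In one dimension, for a target of smoothness exactly $s<1$, the excess risk with the Laplace kernel is at least of order $\lambda^{2s/(1+s)}+(n\lambda)^{-2}$. This is sharp when $n\lambda\ge\log n$ (Theorem~\ref{thm:laplace}). Different values of $s$ therefore require different powers of $n$ as the ridge.
\end{itemize}

The analysis in~\cite{RLJ} favors the Laplace kernel for finding the \emph{support} of $\beta$. For finding its \emph{magnitude}, the advantage goes to the Gaussian kernel.

\subsection{Related Work}

Three lines of work are relevant.
\begin{itemize}
\item (\emph{Learning the kernel from the training objective}) Jordan, Liu and Ruan~\cite{JLR} showed that the objective implicitly penalizes the weights of noise variables. Li and Ruan~\cite{LR} showed that its population minimizers reflect scales in the data. Generalization and the meaning of scale are left open in~\cite{RLJ}. The closest risk bounds are those of Ying and Zhou~\cite{YZ}, who studied joint minimization over Gaussian kernels with free variances; see also~\cite{MPWZ,SB}. These bounds rest on uniform convergence over a union of RKHS balls, and the resulting rates are slower than minimax. We know of no earlier proof that this estimator adapts optimally, and of no threshold for it.

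\item (\emph{Adaptive rates with Gaussian kernels}) Nearly optimal rates are known when the bandwidths are chosen by validation~\cite{ES,HaS,HmS} or through a prior~\cite{VZ,BPD}. Those results lose at least a logarithmic factor. Lin and Reimherr~\cite{LinR} remove it for isotropic Sobolev classes by fixing the bandwidth and validating the ridge. Theorem~\ref{thm:sharp} has no logarithmic loss over anisotropic classes and needs no selection step.

\item (\emph{Minimal penalties}) Birg\'e and Massart~\cite{BM} found that model selection breaks down below a critical penalty, and Arlot and Bach~\cite{AB} extended this to linear smoothers. Our threshold is of this kind. Here no penalty on the model is ever added, and the breakdown passes through a continuum of exponents.
\end{itemize}

\subsection{Technical Contributions}

The weights divide the unit cube into about $V\propto\prod_j\beta_j$ resolution cells. Representing $f_*$ at this resolution costs at least $\lambda\|f_*\|_2^2V$, because the RKHS norm dominates a multiple of the $L^2$ norm. Rakhlin and Zhai~\cite{RZ} used this domination to prove that interpolation with narrow kernels is inconsistent. In the other direction, fitting noise lowers the objective by $\sigma^2/n$ per degree of freedom. The Gaussian kernel has only logarithmically many degrees of freedom per cell, so the cost of the signal can serve as a complexity penalty.

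The work lies in making this comparison hold over the whole unbounded parameter space. Lemma~\ref{lem:self} does so deterministically for every design. The exact constant requires a phase-space count of eigenvalues, in the tradition of Widom~\cite{Widom}. The count is too small when some weight is small, so we exclude such weights by an analytic continuation argument modeled on Bernstein's quasi-analyticity theorem.

\subsection{Notation}

We write $\|\cdot\|_2$, $\|\cdot\|_P$ and $\|\cdot\|_n$ for the $L^2$ norms under Lebesgue measure, the law $P$ of $X$, and the empirical law. The empirical inner product is $\langle\cdot,\cdot\rangle_n$, and $|x|$ is the Euclidean norm. The Fourier transform is $\F g(\omega)=\int g(x)e^{-2\pi i\langle x,\omega\rangle}dx$. Constants $c,C$ may change between lines and never depend on $n$, $\lambda$ or $\beta$.

\section{Preliminaries}

\subsection{Setting}

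The pairs $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, and $n\ge3$. We assume throughout that
\[
Y=f_*(X)+\xi,\qquad |f_*|\le1,\qquad \tfrac1n\le\lambda\le1,\qquad \tau:=n\lambda,
\]
where $\xi\sim\mathsf N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$.

The kernel is $K(x)=\psi(\sum_j|x_j|^q)$, where $q\in\{1,2\}$ and $\psi\ge0$ is nonincreasing with $\psi(0)=1$. It is continuous and integrable, and $k=\F K>0$. The Gaussian kernel is $e^{-|x|^2}$, with $k(\omega)=\pi^{d/2}e^{-\pi^2|\omega|^2}$.

Signs play no role, so we take $\beta\in[0,\infty)^d$. The functions $f(\beta\circ\cdot)$ form the RKHS $H_\beta$ of $K_\beta(x,x')=K(\beta\circ(x-x'))$. Its norm dominates the supremum norm. If all $\beta_j>0$, then
\begin{equation}\label{eq:norm}
\|g\|_\beta^2=\int\frac{|\F g|^2}{k_\beta}\,d\omega,\qquad
k_\beta(\omega)=\frac{k(\omega_1/\beta_1,\dots,\omega_d/\beta_d)}{\beta_1\cdots\beta_d}.
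\end{equation}

The infimum of $\J_n$ need not be attained. We let $\hb$ be any measurable choice with $\J_n(\hb,\lambda)\le\inf_\beta\J_n(\beta,\lambda)+1/n$, and we let $\hf\in H_{\hb}$ be the ridge fit there. Comparison with the zero function gives $\lambda\|\hf\|_{\hb}^2\le\|Y\|_n^2$.

The noiseless sample objective and the population benchmark are
\[
\A_n(\beta)=\min_{g\in H_\beta}\|g-f_*\|_n^2+\lambda\|g\|_\beta^2,\qquad
\A_*(\lambda)=\inf_\beta\J(\beta,\lambda)-\sigma^2 .
\]
The expectation of an infimum is at most the infimum of the expectations, so $\E\inf_\beta\A_n(\beta)\le\A_*(\lambda)$.

\subsection{Degrees of Freedom}

Let $\phi_x$ be any feature map for $K_\beta$. For a probability measure $Q$ and $\gamma>0$, put
\[
\Sigma_Q=\int\phi_x\otimes\phi_x\,dQ,\qquad \N_Q(\beta,\gamma)=\tr\Sigma_Q(\Sigma_Q+\gamma)^{-1}.
\]
The operator under the trace is bounded by both $I$ and $\Sigma_Q/\gamma$. Splitting the trace along a finite-dimensional subspace $E$ and its complement gives
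\begin{equation}\label{eq:sub}
\N_Q(\beta,\gamma)\le\dim E+\gamma^{-1}\int\operatorname{dist}(\phi_x,E)^2\,dQ .
\end{equation}
Let $\mathbf K_\beta$ be the Gram matrix of the sample and $S_\beta=\mathbf K_\beta(\mathbf K_\beta+\tau)^{-1}$. Then $\tr S_\beta$ equals $\N_Q(\beta,\lambda)$ for the empirical law $Q$. We set
\[
\D_n(\beta)=\frac{\sigma^2}{n}\tr S_\beta\le\frac{\sigma^2}{\tau}.
\]

\subsection{The Sample Landscape}

Up to a constant, the sample objective is close to $\A_n-\D_n$ everywhere. The next two results use standard tools and are proved in the appendix.

\begin{proposition}\label{prop:land}
Let $\eps\in(0,1)$ and $\delta_n=C\eps^{-2}(1+\sigma^2)\,d\log n/n$, with $C$ a large universal constant. With probability at least $1-Cn^{-4}$,
\begin{align}
\big|\J_n(\beta,\lambda)-\|\xi\|_n^2-\A_n(\beta)+\D_n(\beta)\big|
&\le\eps\big(\A_n(\beta)+\D_n(\beta)\big)+\delta_n\quad\text{for all }\beta,\label{eq:a}\\
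\|\hf-f_*\|_n^2+\lambda\|\hf\|_{\hb}^2&\le\A_n(\hb)+2\D_n(\hb)+\delta_n,\label{eq:b}\\
\|\hf-f_*\|_P^2&\le(1+\eps)\|\hf-f_*\|_n^2+\delta_n\big(1+\|\hf\|_{\hb}^2\big).\label{eq:c}
\end{align}
\end{proposition}

Combining~\eqref{eq:a} with the definition of $\hb$ gives
\begin{equation}\label{eq:basic}
(1-\eps)\A_n(\hb)\le(1+\eps)\D_n(\hb)+(1+\eps)\inf_\beta\A_n(\beta)+3\delta_n .
\end{equation}
Our upper bounds come from absorbing $\D_n(\hb)$ into the left side. Our lower bounds start by expanding the square in $\J_n(\hb,\lambda)$, which gives
\begin{equation}\label{eq:gain}
2\langle\xi,\hf-f_*\rangle_n\ge\|\xi\|_n^2-\inf_\beta\J_n(\beta,\lambda)-1/n .
\end{equation}
The next lemma turns correlation with the noise into excess risk.

\begin{lemma}\label{lem:mult}
Suppose $\|f_*\|_P>0$, and fix $\beta$ and $\gamma>0$. There is a random variable $W\ge0$ with $\E W\le\sigma^2$ such that, for all $g\in H_\beta$,
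\[
\langle\xi,g-f_*\rangle_n^2\le W\,\frac{\N_P(\beta,\gamma)+1}{n}\big(\|g-f_*\|_P^2+\gamma\|g\|_\beta^2\big).
\]
\end{lemma}

\section{Gaussian Kernel I: Arbitrary Designs}\label{sec:any}

In this section $K$ is Gaussian and $P$ is any probability measure on $\R^d$. Put
\[
\Lambda=\Big(33+\frac{11\log n}{d}\Big)^d .
\]
This is of order $(\log n)^d$ for fixed $d$, and it is $n^{o(1)}$ when $d=o(\log n)$. Also $\Lambda\ge11\cdot33^{d-1}\log n\ge d^2\log n$.

\begin{theorem}\label{thm:oracle}
There is a universal constant $C$ with the following property. If $|f_*|\ge b>0$, $\eps\in(0,1)$ and $n\lambda\ge C(1+\sigma^2)\Lambda/(b^2\eps^3)$, then
\[
\E\|\hf-f_*\|_P^2\le(1+\eps)\inf_{\beta\in\R^d}\big[\J(\beta,\lambda)-\sigma^2\big].
\]
\end{theorem}

\begin{remark}
Some condition on the signal is needed, since the right side vanishes when $f_*=0$. Replacing $Y$ by $(Y+2)/3$ always gives $b=1/3$. The offset is then what regularizes the bandwidths.
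\end{remark}

The theorem rests on a deterministic inequality.

\begin{lemma}\label{lem:self}
If $|f_*|\ge b$, then $\lambda\tr S_\beta\le8\Lambda b^{-2}\A_n(\beta)$ for every sample and every $\beta$.
\end{lemma}

\begin{proof}
Tile $\R^d$ by unit cubes $B$, and let $p_B$ be the fraction of the points $\beta\circ X_i$ lying in $B$. We compare both sides with $M=\sum_B\min\{1,p_B/\lambda\}$.

Choose one point from each cube. Every row of their Gram matrix has sum at most $(\sum_{l\in\mathbb Z}e^{-(|l|-1)_+^2})^d\le4^d$, and this bounds its operator norm. Hence
\[
\sum_B\sup_Bf^2\le4^d\|f\|_H^2\qquad(f\in H).
\]
On each cube, either $\sup_Bf^2\ge b^2/4$, or $(f(\beta\circ X_i)-f_*(X_i))^2\ge b^2/4$ at all of its sample points. Therefore
\[
\A_n(\beta)\ge\frac{b^2}4\sum_B\min\{4^{-d}\lambda,p_B\}\ge\frac{b^2\lambda M}{4^{d+1}} .
\]

Next take a cube with $p_B\ge\lambda$, and translate its center to the origin. Let $r=d+\lceil\log n\rceil$. Consider the subspace of $H$ consisting of polynomials of degree at most $r$ times $e^{-|z|^2}$. We have
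\[
K(z-z')=e^{-|z|^2-|z'|^2}\sum_{l\ge0}\frac{(2\langle z,z'\rangle)^l}{l!},
\]
so the squared distance from $K(z-\cdot)$ to this subspace is the probability that a Poisson variable of mean $2|z|^2$ exceeds $r$. On the cube the mean is at most $d/2$. The probability is thus at most $e^{d-r}\le1/n\le\lambda$.

Apply~\eqref{eq:sub} to the sum of these subspaces over all cubes with $p_B\ge\lambda$, bounding the distance by $1$ on the other cubes. This gives
\[
\tr S_\beta\le2\binom{r+d}{d}M\le2\Big(e\Big(3+\frac{\log n}d\Big)\Big)^dM .
\]
Since $4e<11$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
It suffices to take $\eps\le1/10$ and obtain the factor $1+C\eps$. The RKHS norm dominates the supremum norm, so both $\inf\A_n$ and $\A_*(\lambda)$ are at least
\[
\min_{t\ge0}\{(b-t)_+^2+\lambda t^2\}\ge b^2\lambda/2 .
\]
The condition on $\lambda$ gives $\delta_n\le\eps b^2\lambda/2$. With Lemma~\ref{lem:self} it also gives $\D_n\le\eps\A_n$ everywhere.

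On the event of Proposition~\ref{prop:land}, inequality~\eqref{eq:basic} now yields $(1-3\eps)\A_n(\hb)\le(1+4\eps)\inf\A_n$. Since $\delta_n\le\lambda$, \eqref{eq:b} and~\eqref{eq:c} give
\[
\|\hf-f_*\|_P^2\le(1+\eps)(1+3\eps)\A_n(\hb)+\delta_n\le(1+C\eps)\inf\A_n .
\]
The right side has expectation at most $(1+C\eps)\A_*(\lambda)$.

Off that event, use $\|\hf-f_*\|_P^2\le2+2n\|Y\|_n^2$. By Cauchy--Schwarz the contribution is at most $C(1+\sigma^2)/n\le\eps\A_*(\lambda)$.
\end{proof}

Any approximation bound now becomes a learning rate. The construction below is of the type used in~\cite{ES,HmS}.

\begin{corollary}\label{cor:rates}
Let $\lambda$ be a fixed multiple of $\Lambda/n$ allowed by Theorem~\ref{thm:oracle}. Suppose $f_*$ is a fixed $s$-H\"older function of the coordinates in a set $S_*$, with $|f_*|\ge b$. Suppose the support of $X_{S_*}$ can be covered by $Ch^{-\rho}$ balls of radius $h$, for all $h\le1$. Then
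\[
\E\|\hf-f_*\|_P^2\le C(\log n)^{|S_*|}\,(\Lambda/n)^{2s/(2s+\rho)},
\]
where $C$ does not depend on $d$. The other coordinates may depend on $X_{S_*}$ in any way.
\end{corollary}

\begin{proof}
Work in $\R^{S_*}$. Take $\beta_j=1/h$ on $S_*$ and $\beta_j=0$ elsewhere. Let $\varphi$ be a polynomial times $e^{-|x|^2}$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Then $|\F\varphi|^2\le Ck$. Let $G$ be the $h\log(e/h)$-neighborhood of the support, and put $g=h^{-|S_*|}\varphi(\cdot/h)*(1_Gf_*)$.

Taylor's formula and the tail of $\varphi$ give $|g-f_*|\le Ch^s$ on the support. By~\eqref{eq:norm},
\[
\|g\|_\beta^2\le Ch^{-|S_*|}\operatorname{vol}(G)\le Ch^{-\rho}\log^{|S_*|}(e/h).
\]
Take $h=\lambda^{1/(2s+\rho)}$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:oracle} also holds for the model $f(UX)$ with an unconstrained $d\times d$ matrix $U$. Lemma~\ref{lem:self} applies to the points $UX_i$. The net in the appendix then has the $d^2$ linear parameters $U^\top U$, which replaces $d$ by $d^2$ in $\delta_n$.
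\end{remark}

\section{Gaussian Kernel II: The Critical Ridge}\label{sec:sharp}

We turn to $\mathsf{(P2)}$. From here on $d$ is fixed and $n\to\infty$.

\begin{assumption}\label{ass:reg}
The variable $X$ takes values in $[0,1]^d$ and has a density $p$ with $p_0\le p\le1/p_0$ there. The function $f_*$ vanishes outside $[\eta,1-\eta]^d$, and $\|f_*\|_2>0$. Here $p_0,\eta>0$.
\end{assumption}

We say that $f_*$ has \emph{smoothness} $s=(s_1,\dots,s_d)\in(0,\infty)^d$, with radius $R$, if
\begin{equation}\label{eq:smooth}
\int_{|\omega_j|>T}|\F f_*|^2\,d\omega\le R^2T^{-2s_j}\qquad(T\ge1,\ j\le d).
\end{equation}
These are the anisotropic Nikol'skii classes, which contain the corresponding Sobolev and H\"older classes. The classical minimax rate for such smoothness (see, e.g., \cite{BBM}) is $n^{-\alpha}$, where
\[
\alpha=\frac{2}{2+\sum_j1/s_j}\in(0,1).
\]

\begin{theorem}\label{thm:sharp}
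Let $K$ be Gaussian, let Assumption~\ref{ass:reg} hold, and let $f_*$ have smoothness $s$. For a fixed $a>0$, take
\[
\lambda=a^{d/2}\lambda_*=\frac{\sigma^2(a\log n)^{d/2}}{\Gamma(1+d/2)\,\|f_*\|_2^2\,n}.
\]
\begin{enumerate}
\item[(i)] If $a>\alpha$, then $\|\hf-f_*\|_P^2=O_P(n^{-\alpha})$.
\item[(ii)] If $a<\alpha$, then $\|\hf-f_*\|_P^2=n^{-a+o_P(1)}$ and $\prod_j\max\{1,\hb_j\}=n^{1-a+o_P(1)}$.
\item[(iii)] There is $a_0=a_0(\eta)$ with the following property. For fixed $A,s,R$ and $\lambda=A(\log n)^{d/2}/n$, the bound in (i) is uniform over all $f_*$ as above whose value of $a$ is at least $a_0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The model therefore attains the optimal rate at every smoothness exactly when $a\ge1$. The threshold does not depend on the design density. Any fixed multiple of $\lambda_*$ above the threshold works, so the user needs only a lower bound on $\|f_*\|_2/\sigma$.
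\end{remark}

\subsection{The Price of Scale}

The next lemma applies to any of our kernels that is a product $\prod_jK_1(x_j)$. Put
\[
\kappa=\int_\R K_1,\qquad V(\beta)=\prod_j\max\{1,\beta_j/\kappa\},
\]
so that $\int_{[0,1]^d}K_\beta(x,x')\,dx'\le1/V(\beta)$. For the Gaussian kernel, $\kappa=\sqrt\pi$.

\begin{lemma}\label{lem:price}
Under Assumption~\ref{ass:reg}, for each $\eps\in(0,1)$ there is $c>0$ such that, with probability tending to one,
\[
\A_n(\beta)\ge\min\big\{c,\ (1-\eps)\lambda\|f_*\|_2^2V(\beta)\big\}\quad\text{for all }\beta .
\]
This is uniform over targets with $\|f_*\|_2$ bounded away from zero.
\end{lemma}

\begin{proof}
Let $\mathbf f_i=f_*(X_i)$ and $v_i=\mathbf f_i/p(X_i)$. We have $\A_n(\beta)=\lambda\mathbf f^\top(\mathbf K_\beta+\tau)^{-1}\mathbf f$, so Cauchy--Schwarz gives
\[
\frac{\lambda}{\A_n(\beta)}\le\frac{v^\top(\mathbf K_\beta+\tau)v}{(v^\top\mathbf f)^2}
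\le\frac{U(\beta)+2\lambda/p_0^2}{(v^\top\mathbf f/n)^2},\qquad
U(\beta)=\frac1{n^2}\sum_{i\ne j}|v_iv_j|K_\beta(X_i,X_j).
\]
Here $v^\top\mathbf f/n=\|f_*\|_2^2+O_P(n^{-1/2})$. Schur's test gives $\E U\le\|f_*\|_2^2/V$. The variance formula for a $U$-statistic gives
\[
\operatorname{Var}U\le C\big(n^{-1}V^{-2}+n^{-2}V^{-1}\big)\le Cn^{-1}(V^{-1}+\lambda)^2 .
\]

Fix a small $t>0$. Consider the grid on which each $\beta_j/\kappa$ is either $0$ or a power of $1+t$ in $[1,n]$. It has $O(\log^dn)$ points. By Chebyshev's inequality, with probability tending to one,
\[
U\le\|f_*\|_2^2/V+t(V^{-1}+\lambda)\quad\text{on the whole grid.}
\]
Rounding any $\beta$ down to the grid can only increase $U$. It either divides $V$ by at most $(1+t)^d$, or leaves $1/V\le2/n\le2\lambda$. For small $t$ we obtain
\[
\frac\lambda{\A_n(\beta)}\le\frac{1+\eps/2}{\|f_*\|_2^2V(\beta)}+C\lambda\quad\text{for all }\beta .
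\]
When $\A_n(\beta)\le\eps/(2C)$, absorb the last term into the left side.
\end{proof}

\subsection{The Reward for Scale}

\begin{lemma}\label{lem:upper}
Let $K$ be Gaussian. As $L\to\infty$, uniformly in $\beta$, $\gamma>0$ and probability measures $Q$ on $[0,1]^d$,
\[
\N_Q(\beta,\gamma)\le(1+o(1))\frac{L^{d/2}}{\Gamma(1+d/2)}\prod_j\frac{\beta_j+2\sqrt L}{\sqrt\pi}+\frac{e^{-L}}\gamma .
\]
\end{lemma}

\begin{proof}
Use the feature map $\phi_x=(4/\pi)^{d/4}e^{-2|\cdot-\beta\circ x|^2}\in L^2(\R^d)$, for which $|\F\phi_x|^2=k$. Tile $\R^d$ by translates $B_l$, $l\in\mathbb Z^d$, of the box $B_0=\prod_j[-\sqrt L,\beta_j+\sqrt L)$.

For $x\in[0,1]^d$, the distance from $\beta\circ x$ to $B_l$ is at least $|l|\sqrt L$. Thus $\|\phi_x1_{B_l}\|_2\le Ce^{-L|l|^2}$. So $\phi_x$ is within $Ce^{-L}$ of its periodization restricted to $B_0$. The Fourier coefficients of that periodization have squared modulus $k(\omega)/\operatorname{vol}(B_0)$, where $\omega$ runs over the dual lattice. For large $L$ the cells of this lattice have diameter at most $1$.

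Fix $t>0$ and define $\rho$ by $\pi^2\rho^2=(1+t)L$. Let $E$ be spanned by the exponentials on $B_0$ with $|\omega|\le\rho$. Then
\[
\dim E\le\operatorname{vol}(B_0)\frac{\pi^{d/2}(\rho+1)^d}{\Gamma(1+d/2)} .
\]
Comparison with a Gaussian integral shows that the omitted coefficients have total squared modulus $o(e^{-L})$. Hence $\operatorname{dist}(\phi_x,E)^2\le e^{-L}$ for large $L$. Apply~\eqref{eq:sub} and let $t\downarrow0$.
\end{proof}

The matching lower bound holds for all our kernels. It combines the Jensen argument of Opper and Vivarelli~\cite{OV} with Berezin's trace inequality.

\begin{lemma}\label{lem:lower}
Under Assumption~\ref{ass:reg}, let $\beta=\beta(n)$ be deterministic with positive entries, and suppose
\[
I_n:=\int\frac{p_0k_\beta}{p_0k_\beta+\lambda}\,d\omega\to\infty .
\]
Then $\tr S_\beta\ge(1-o_P(1))\frac{\tau}{1+\tau}I_n$.
\end{lemma}

\begin{proof}
By the Sherman--Morrison formula, $(S_\beta)_{ii}=u_i/(1+u_i)$, where
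\[
u_i=\Big\langle\phi_{X_i},\Big(\tau+\sum_{j\ne i}\phi_{X_j}\otimes\phi_{X_j}\Big)^{-1}\phi_{X_i}\Big\rangle\le\frac1\tau .
\]
Operator convexity of the inverse gives $\E u_i\ge\N_P(\beta,\lambda)/n$. So $\E\tr S_\beta\ge\frac\tau{1+\tau}\N_P(\beta,\lambda)$.

Let $(e_l)$ be an orthonormal eigenbasis for the integral operator of $K_\beta$ on $L^2([0,1]^d)$. Its eigenvalues are $\int k_\beta|\F e_l|^2$, and $\sum_l|\F e_l(\omega)|^2=1$ by Parseval's identity. With $\chi(t)=t/(t+\lambda)$, the bound $p\ge p_0$ and the concavity of $\chi$ give
\[
\N_P(\beta,\lambda)\ge\sum_l\chi\Big(\int p_0k_\beta|\F e_l|^2\Big)\ge\sum_l\int\chi(p_0k_\beta)|\F e_l|^2=I_n .
\]

Finally, deleting $X_i$ with $\tau$ fixed lowers $\tr S_\beta$ by an amount in $[0,(S_\beta)_{ii}]$, again by Sherman--Morrison. The Efron--Stein inequality gives $\operatorname{Var}(\tr S_\beta)\le\E\tr S_\beta$. Chebyshev's inequality finishes the proof.
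\end{proof}

\subsection{Excluding Small Weights}

Lemma~\ref{lem:upper} is expressed through $\prod_j(\beta_j+2\sqrt L)$, whereas Lemma~\ref{lem:price} is expressed through $\prod_j\beta_j$. The two agree only if every $\beta_j\gg\sqrt L$. The next lemma will show that a fit with $\beta_j=O(\sqrt L)$ is too analytic to approximate a compactly supported target to accuracy $e^{-L}$.

\begin{lemma}\label{lem:analytic}
For $M,\eta>0$ there are $\zeta\in(0,1]$ and $C$ with the following property. Let $L\ge1$ and $t_0\in[\eta,1]$. Let $F$ be an entire function with values in a Hilbert space, such that
\[
\|F(z)\|\le e^{L(1+2M^2|z|^2)}\quad(z\in\mathbb C),\qquad\int_0^{t_0}\|F(t)\|^2dt\le e^{-2L/3}.
\]
Then $\|F(t)\|\le CLe^{-L/6}$ for $0\le t\le\min\{1,t_0+\zeta\}$. Moreover, there is $M_0=M_0(\eta)>0$ for which one can take $\zeta=1$.
\end{lemma}

\begin{proof}
Put $r=\max\{2,1/M\}$, $\nu=(2+2M^2r^2)/\log r$ and $D=\lceil\nu L\rceil$. By Cauchy's estimates on $|z|=r$, the Taylor polynomial $G$ of degree $D$ is within $e^{-L}$ of $F$ on $[0,1]$. So its $L^2[0,t_0]$ norm is at most $2e^{-L/3}$.

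Expand $G$ in the Legendre polynomials of $[0,t_0]$. The standard Legendre polynomials satisfy $|P_l|\le1$ on $[-1,1]$ and $|P_l(1+u)|\le e^{l\sqrt{2u}}$ for $u\ge0$. Hence
\[
\|G(t)\|\le(D+1)\,\eta^{-1/2}\,e^{2D\sqrt{\zeta/\eta}}\cdot2e^{-L/3}\qquad(0\le t\le t_0+\zeta).
\]
Take $\zeta=\min\{1,\eta/(12\nu)^2\}$. The last assertion holds because $\nu\to0$ as $M\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

\paragraph{Step 1: approximation without a logarithmic loss.}
Let $T_j=n^{\alpha/(2s_j)}$, so that $\prod_jT_j=n^{1-\alpha}$. Obtain $g$ by restricting $\F f_*$ to the box $\prod_j[-T_j,T_j]$. Then $\|g-f_*\|_P^2\le Cn^{-\alpha}$.

Take $\beta_j=\pi T_j\sqrt{2d/(\alpha\log n)}$. The factor $\exp(\pi^2\sum_j\omega_j^2/\beta_j^2)$ in~\eqref{eq:norm} is at most $n^{\alpha/2}$ on the box. It is at most $e$ on the box shrunk by the factor $\sqrt{\log n}$. By~\eqref{eq:smooth}, $|\F f_*|^2$ has mass at most $n^{-\alpha+o(1)}$ outside the smaller box. Therefore
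\[
\|g\|_\beta^2\le C\prod_j\beta_j\le Cn^{1-\alpha}(\log n)^{-d/2}.
\]
The logarithm cancels the one in $\lambda$. So $\A_*(\lambda)\le Cn^{-\alpha}$ and $\inf\A_n=O_P(n^{-\alpha})$.

\paragraph{Step 2: the degrees of freedom at $\hb$.}
Fix $0<a'<\min\{a,1\}$, and choose $\eps\in(0,1)$ with
\begin{equation}\label{eq:eps}
(1+2\eps)(a'/a)^{d/2}<(1-\eps)^2 .
\end{equation}
We claim that for all large $n$, on the events of Proposition~\ref{prop:land} and Lemma~\ref{lem:price},
\begin{equation}\label{eq:claim}
\D:=\D_n(\hb)\le n^{-a'}+\eps^{-1}\big(2\inf\A_n+3\delta_n\big).
\end{equation}
Otherwise, choose a violating outcome for each $n$ in a subsequence. By~\eqref{eq:basic},
\begin{equation}\label{eq:AD}
(1-\eps)\A_n(\hb)\le(1+2\eps)\D .
\end{equation}
Let $L=\log(1/\D)$. Then $L\le a'\log n$. Also $L\to\infty$, because $\D\le\sigma^2/\tau\to0$. Apply Lemma~\ref{lem:upper} with this $L$ and $\gamma=\lambda$. Its last term contributes $\sigma^2\D/\tau=o(\D)$ to $\D$, so
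\begin{equation}\label{eq:star}
\D\le(1+o(1))\Big(\frac{a'}a\Big)^{d/2}\lambda\|f_*\|_2^2\prod_j\frac{\hb_j+2\sqrt L}{\sqrt\pi}.
\end{equation}

Suppose $\hb_j/\sqrt L\to\infty$ for every $j$. The product is then $(1+o(1))V(\hb)$. Since $\A_n(\hb)\to0$, Lemma~\ref{lem:price} gives $\A_n(\hb)\ge(1-\eps)\lambda\|f_*\|_2^2V(\hb)$. Together with~\eqref{eq:AD} and~\eqref{eq:star}, this contradicts~\eqref{eq:eps}.

After relabeling and passing to a further subsequence, we thus have $\hb_1\le M\sqrt L$ for some $M$. If $d=1$, then~\eqref{eq:star} gives $\D\le n^{-1+o(1)}$, which contradicts $\D>n^{-a'}$.

If $d\ge2$, then $\delta_n\le C\lambda$. So \eqref{eq:b}, \eqref{eq:c}, \eqref{eq:AD} and~\eqref{eq:star} give
\begin{equation}\label{eq:close}
\|\hf-f_*\|_P^2\le Ce^{-L},\qquad\|\hf\|_{\hb}^2\le C\prod_j(\hb_j+\sqrt L).
\end{equation}
The map $F(z)=\hf(z,\cdot)\in L^2([0,1]^{d-1})$ is entire. Test it against a unit vector. Using the reproducing property in the first variable and Schur's test in the others, we get
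\[
\|F(z)\|^2\le\|\hf\|_{\hb}^2\,e^{4\hb_1^2(\operatorname{Im}z)^2}\prod_{j\ge2}\min\{1,\sqrt\pi/\hb_j\}
\le CL^{d/2}e^{4M^2L|z|^2}.
\]
Let $t_0\in[\eta,1)$ be the largest number such that $f_*=0$ almost everywhere on $\{x_1<t_0\}$. By~\eqref{eq:close}, $\int_0^{t_0}\|F\|^2\le Ce^{-L}$. So Lemma~\ref{lem:analytic} applies for large $L$, and $F\to0$ uniformly on $[0,\min\{1,t_0+\zeta\}]$. But $\hf\to f_*$ in $L^2([0,1]^d)$. This contradicts the maximality of $t_0$ and proves~\eqref{eq:claim}.

\paragraph{Step 3: the upper bound.}
Let $\Delta=n^{-\alpha}+n^{-a'}$. Steps 1 and 2, with~\eqref{eq:basic}, \eqref{eq:b} and Lemma~\ref{lem:price}, give
\begin{equation}\label{eq:three}
\|\hf-f_*\|_n^2+\lambda\|\hf\|_{\hb}^2+\lambda V(\hb)=O_P(\Delta).
\end{equation}
For $d\ge2$ we have $\delta_n\le C\lambda$, and~\eqref{eq:c} yields $\|\hf-f_*\|_P^2=O_P(\Delta)$.

For $d=1$, put $u=\hf-g$, with $g$ from Step 1. By~\eqref{eq:norm} and~\eqref{eq:three}, $\|\hf'\|_2^2\le C\hb\|\hf\|_{\hb}^2=O_P(n^2\Delta^2)$. Also $\|g'\|_2\le2\pi T_1\le2\pi n\Delta$. Split $[0,1]$ into equal intervals of length $h\asymp(\log n)^2/n$. With probability tending to one, each contains at least $p_0nh/2$ sample points. Comparing $u$ on each interval with its values at these points gives
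\[
\int_0^1u^2\le C\|u\|_n^2+2h^2\|u'\|_2^2=O_P(\Delta+\Delta^2\log^4n)=O_P(\Delta).
\]
So $\|\hf-f_*\|_P^2=O_P(\Delta)$ in every dimension. Taking $a'>\alpha$ proves (i).

\paragraph{Step 4: uniformity.}
Let $a_0=9(1+2/M_0)^2$, with $M_0$ from Lemma~\ref{lem:analytic}. It suffices to treat an arbitrary sequence of targets as in (iii). Their norms $\|f_*\|_2$ are bounded away from zero. Steps 1 and 3 are uniform over such targets, so only~\eqref{eq:claim} needs attention. Take $a'\in(\alpha,1)$ and $\eps=1/4$, and suppose it fails.

If all $\hb_j\ge M_0\sqrt L$ along a subsequence, the product in~\eqref{eq:star} is at most $(1+2/M_0)^dV(\hb)$. Then~\eqref{eq:AD} and Lemma~\ref{lem:price} give $9/16\le\frac32\,3^{-d}+o(1)$, which is false. Otherwise some $\hb_j\le M_0\sqrt L$. The case $d=1$ is excluded as before. For $d\ge2$, Lemma~\ref{lem:analytic} with $t_0=\eta$ and $\zeta=1$, together with~\eqref{eq:close}, forces $\|f_*\|_2\to0$. This is also false, and (iii) follows.

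\paragraph{Step 5: overfitting below the threshold.}
Now let $0<a'<a<a''<\alpha$. Take $\beta_j=n^{(\alpha-a'')/d}\,T_j$, so that $V=V(\beta)\asymp n^{1-a''}$. Since $T_j/\beta_j\to0$, the function $g$ from Step 1 shows that
\[
\A_n(\beta)\le O_P(n^{-\alpha})+(1+o(1))\lambda\|f_*\|_2^2V=(1+o_P(1))\lambda\|f_*\|_2^2V .
\]
For any $t<a''$, the integrand in Lemma~\ref{lem:lower} tends to one uniformly on the ellipsoid $\pi^2\sum_j\omega_j^2/\beta_j^2\le t\log n$. This ellipsoid has volume $V(t\log n)^{d/2}/\Gamma(1+d/2)$. Hence
\[
\D_n(\beta)\ge(1-o_P(1))(a''/a)^{d/2}\lambda\|f_*\|_2^2V .
\]
Use~\eqref{eq:a} with a small $\eps$, and then~\eqref{eq:gain}. With probability tending to one,
\begin{equation}\label{eq:corr}
\langle\xi,\hf-f_*\rangle_n\ge c\lambda V\ge n^{-a''}.
\end{equation}

To apply Lemma~\ref{lem:mult}, we move $\hf$ into one of a few fixed spaces. Put $\tilde f=\hf\,e^{-|x|^2/n^2}$. Since $\|\hf\|_{\hb}^2=O_P(n)$, this changes $\hf$ by $O_P(n^{-3/2})$ uniformly on the cube. By the product rule for reproducing kernels, $\tilde f$ has norm at most $\|\hf\|_{\hb}$ at the weights $(\hb_j^2+n^{-2})^{1/2}$.

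Round these weights up to $\beta'_j\in\{1,2,4,\dots\}$. By~\eqref{eq:norm}, $\|\tilde f\|_{\beta'}^2\le(2n)^d\|\hf\|_{\hb}^2$. By~\eqref{eq:three}, with probability tending to one, $\beta'$ lies in a fixed set of $O(\log^dn)$ points. For $\gamma=n^{-d-4}$, Lemma~\ref{lem:upper} gives $\N_P(\beta',\gamma)\le C(\log n)^dV(\hb)$. Lemma~\ref{lem:mult} at these points, with~\eqref{eq:corr}, yields
\[
n^{-2a''}\le O_P(\log^{2d}n)\cdot\frac{V(\hb)}n\cdot\big(\|\hf-f_*\|_P^2+n^{-3}\big).
\]
By Step 3, each of the last two factors is $O_P(n^{-a'})$. So each is at least $n^{a'-2a''-o_P(1)}$. Letting $a'\uparrow a$ and $a''\downarrow a$ proves (ii). \qed

\section{The Laplace Kernel Does Not Adapt}\label{sec:laplace}

A kernel with a polynomial spectral tail has polynomially many degrees of freedom per cell. This prevents adaptation already for $d=1$. Assume that
\begin{equation}\label{eq:tail}
k(\omega)\asymp(1+|\omega|)^{-2m}\quad\text{for an integer }m\ge1 .
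\end{equation}
The Laplace kernel and all the $\ell_1$-type kernels of~\cite{RLJ} have $m=1$. The Mat\'ern kernels of order $m-1/2$ give the other values.

We say that $f_*$ has smoothness \emph{exactly} $s$ if the integral in~\eqref{eq:smooth} is $\asymp T^{-2s}$. For example, the indicator of an interval has smoothness exactly $1/2$.

\begin{theorem}\label{thm:laplace}
Let $d=1$ and $\lambda\to0$. Assume~\eqref{eq:tail} and Assumption~\ref{ass:reg}, and let $f_*$ have smoothness exactly $s<m$. Put
\[
\Delta=\lambda^\theta+(n\lambda)^{-2m},\qquad\theta=\frac{2s}{2s+1-s/m}.
\]
Then $\Delta/\|\hf-f_*\|_P^2=O_P(1)$. If $n\lambda\ge\log n$, then also $\|\hf-f_*\|_P^2=O_P(\Delta)$.
\end{theorem}

\begin{remark}
The minimax rate $n^{-2s/(2s+1)}$ is attained if and only if $n\lambda\asymp n^{s/(m(2s+1))}$. So no ridge sequence in our range is optimal for two different values of $s$. At the ridges of Sections~\ref{sec:any} and~\ref{sec:sharp}, the error decays only like a power of $\log n$.
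\end{remark}

\begin{proof}
By~\eqref{eq:norm}, for $\beta>0$,
\begin{equation}\label{eq:sob}
\|g\|_\beta^2\asymp\beta\|g\|_2^2+\beta^{1-2m}\|g^{(m)}\|_2^2 .
\end{equation}
Define $T$ and $\beta_1$ by $T^{-2s}=\lambda^\theta$ and $\beta_1=T^{1-s/m}$, so that $\lambda\beta_1=\lambda^\theta$. Truncating $\F f_*$ at $T$ gives $g$ with $\|g-f_*\|_2^2\le C\lambda^\theta$ and $\|g^{(m)}\|_2^2\le C\beta_1^{2m}$. Thus
\begin{equation}\label{eq:Aup}
\A_n(\beta)\le O_P(\lambda^\theta)+C\lambda\beta\qquad(\beta\ge\beta_1).
\end{equation}

\emph{Upper bound.} Split $[0,1]$ into $D$ equal intervals. Let $E$ be spanned by the representers of the derivatives of orders $0,\dots,m-1$ at their left endpoints. Taylor's formula and~\eqref{eq:sob} give $\operatorname{dist}(\phi_x,E)^2\le C(\beta/D)^{2m-1}$. Optimizing over $D$ in~\eqref{eq:sub}, we find that for any $Q$ on $[0,1]$,
\begin{equation}\label{eq:Nsob}
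\N_Q(\beta,\gamma)\le C\big(1+\beta^{1-1/(2m)}\gamma^{-1/(2m)}\big).
\end{equation}
By Lemma~\ref{lem:price}, with probability tending to one, $\min\{1,\lambda\beta\}\le C\A_n(\beta)$ for all $\beta$. Using $\D_n\le\sigma^2/\tau$ and Young's inequality,
\[
\D_n(\beta)\le\frac Cn+\frac C\tau\min\{1,\lambda\beta\}^{1-1/(2m)}\le\frac14\A_n(\beta)+C\tau^{-2m}+\frac Cn .
\]
Since $\theta<1$, we have $\delta_n=o(\lambda^\theta)$. Now~\eqref{eq:basic} with $\eps=1/4$, \eqref{eq:Aup} and~\eqref{eq:b} give
\begin{equation}\label{eq:fit}
\|\hf-f_*\|_n^2+\lambda\|\hf\|_{\hb}^2=O_P(\Delta).
\end{equation}
When $\tau\ge\log n$, the upper bound follows from~\eqref{eq:c}.

\emph{Lower bound.} We may work on the event $\int_0^1\hf^2\ge\|f_*\|_2^2/4$, since off it the error is at least a constant. There~\eqref{eq:sob} gives $\hb\le C\|\hf\|_{\hb}^2$, and hence $\|\hf^{(m)}\|_2^2\le C\|\hf\|_{\hb}^{4m}$. Both statements are trivial when $\hb=0$.

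Let $\tilde f$ be $\hf$ times a fixed smooth cutoff equal to one on $[0,1]$. On a bounded interval, the intermediate derivatives are controlled by the supremum norm and the $m$th derivative. So~\eqref{eq:fit} and $\Delta\ge\lambda$ give
\begin{equation}\label{eq:ext}
\|\tilde f\|_H^2=O_P\big((\Delta/\lambda)^{2m}\big).
\end{equation}
By passing to subsequences, it suffices to treat two cases.

\emph{Case 1: $\lambda^\theta=o(\tau^{-2m})$.} Take $\beta=t\tau^{-2m}/\lambda$ with $t\in(0,1)$ fixed. By~\eqref{eq:Aup}, $\A_n(\beta)\le(Ct+o_P(1))\Delta$. In Lemma~\ref{lem:lower} we have
\[
I_n\ge c\beta(\lambda\beta)^{-1/(2m)}\ge c\,t^{1-1/(2m)}n\Delta\to\infty ,
\]
so $\D_n(\beta)\ge c\,t^{1-1/(2m)}\Delta$ with probability tending to one. For small $t$, \eqref{eq:a} and~\eqref{eq:gain} then give $\langle\xi,\hf-f_*\rangle_n\ge c\Delta$ with probability tending to one.

Apply Lemma~\ref{lem:mult} to $\tilde f$, with weight $1$ and $\gamma=u\Delta(\lambda/\Delta)^{2m}$ for a fixed $u\in(0,1)$. By~\eqref{eq:Nsob}, $\N_P(1,\gamma)+1\le Cu^{-1/(2m)}n\Delta$. With~\eqref{eq:ext} this gives
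\[
u^{1/(2m)}\le O_P(1)\Big(\frac{\|\hf-f_*\|_P^2}\Delta+u\Big),
\]
where the tail bounds for the $O_P(1)$ term do not depend on $u$. Since $u=o(u^{1/(2m)})$ as $u\to0$, the claim follows.

\emph{Case 2: $\tau^{-2m}=O(\lambda^\theta)$.} Now~\eqref{eq:ext} reads $\|\tilde f\|_H=O_P(T^{m-s})$. Let $\chi$ be smooth, supported in $[0,1]$ and equal to one on $[\eta,1-\eta]$. Then $\|\chi\tilde f-f_*\|_2\le C\|\hf-f_*\|_P$. For $M\ge1$, compare the Fourier transforms of $f_*$ and $\chi\tilde f$ on $|\omega|>MT$:
\[
C\|\hf-f_*\|_P\ge c(MT)^{-s}-O_P\big((MT)^{-m}T^{m-s}\big)=T^{-s}\big(cM^{-s}-O_P(1)M^{-m}\big).
\]
Since $s<m$ and $T^{-2s}\asymp\Delta$, taking $M$ large proves the claim.
\end{proof}

\section{Open Problems}

\begin{itemize}
\item (Stationary points) Our results concern global minimizers of a nonconvex objective. Do the stationary points reached by gradient descent have the same threshold?
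\item (Boundary values) Theorem~\ref{thm:sharp} assumes that $f_*$ vanishes near the boundary, which excludes irrelevant coordinates. Theorem~\ref{thm:oracle} allows them at a larger logarithmic cost. What is the exact threshold in that case?
\item (Dimension) Theorem~\ref{thm:laplace} is one-dimensional, and Corollary~\ref{cor:rates} gives the optimal exponent only when $d=o(\log n)$. What are the exact rates for the Laplace kernel in higher dimensions? Is $d=o(\log n)$ necessary for the Gaussian kernel to tune itself?
\end{itemize}

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:land}}

We use two published inequalities.
\begin{itemize}
\item If $0\preceq S\preceq I$ and $\xi\sim\mathsf N(0,\sigma^2I)$, then $|\xi^\top S\xi-\sigma^2\tr S|\le2\sigma^2(\sqrt{u\tr S}+u)$ with probability at least $1-2e^{-u}$~\cite[Lemma 1]{LM}.
\item Take a finite family of positive semidefinite $N\times N$ matrices with average $I$ and norms at most $B$, and sample $n$ of them without replacement. For $t\in(0,1)$, the sample average is $\succeq(1-t)I$ with probability at least $1-Ne^{-t^2n/(2B)}$~\cite[Theorem 2.2]{Tropp}.
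\end{itemize}

\paragraph{A net for the weights.}
This is the pseudo-dimension argument of~\cite{SB}. Fix $N$ points $x_i$ and an integer $M$. Each condition $K_\beta(x_i,x_j)\ge l/M$, $1\le l\le M$, defines a possibly trivial half-space in the variables $(\beta_1^q,\dots,\beta_d^q)$. These $N^2M$ half-spaces produce at most $(2N^2M+1)^d$ membership patterns. Choose one $\beta$ for each pattern that occurs. Every Gram matrix is then within $1/M$ entrywise, and so within $N/M$ in operator norm, of one from this net.

\paragraph{Proof of~\eqref{eq:a} and~\eqref{eq:b}.}
Condition on the design and let $\mathbf f_i=f_*(X_i)$. We have $n\J_n=Y^\top(I-S_\beta)Y$ and $n\A_n=\mathbf f^\top(I-S_\beta)\mathbf f$. Hence
\[
n\J_n(\beta,\lambda)=|\xi|^2+n\A_n(\beta)+2\xi^\top(I-S_\beta)\mathbf f-\xi^\top S_\beta\xi .
\]
The ridge fit is the sum of the fits to $\mathbf f$ and to $\xi$. The first minimizes the quadratic functional defining $\A_n$, so expanding around it gives
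\[
\|\hf-f_*\|_n^2+\lambda\|\hf\|_{\hb}^2=\A_n(\hb)+\xi^\top S_{\hb}\,\xi/n .
\]

For fixed $\beta$, the variable $\xi^\top(I-S_\beta)\mathbf f$ is centered Gaussian with variance at most $\sigma^2n\A_n(\beta)$. So with probability at least $1-4e^{-u}$,
\[
2|\xi^\top(I-S_\beta)\mathbf f|\le\eps n\A_n(\beta)+\frac{2\sigma^2u}\eps,\qquad
|\xi^\top S_\beta\xi-n\D_n(\beta)|\le\eps n\D_n(\beta)+\frac{3\sigma^2u}\eps .
\]
Take $u=Cd\log n$ and a union bound over the net with $N=n$ and $M=n^2$.

Since $\tau\ge1$, moving $\beta$ to its net point changes $S_\beta$ by at most $1/n$ in operator norm. With probability at least $1-2e^{-n}$ we have $|\xi|^2\le5n\sigma^2$. Every term in the last display then changes by at most $C(1+\sigma^2)$. This proves both inequalities.

\paragraph{Proof of~\eqref{eq:c}.}
Put $h=\hf-f_*$ and $B^2=1+\|\hf\|_{\hb}^2$, so that $h^2\le2B^2$. Let $\gamma=C_1\eps^{-2}d\log n/n$, with $C_1$ a large universal constant. We may assume $\gamma\le1$, since otherwise the claim is trivial.

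Extend the design to $N=n^3+n$ independent points. Apply Hoeffding's inequality to the new points, conditionally on the training data. With probability at least $1-e^{-2n}$,
\begin{equation}\label{eq:ghost}
\|h\|_P^2\le\frac1N\sum_{i\le N}h(X_i)^2+\frac{4B^2}n .
\end{equation}

Now condition instead on the unordered collection of $N$ points. The training points are a sample from it without replacement. Build the net with $M=N$. For a net point $\beta'$, form the $N\times N$ matrix $G=\mathbf K_{\beta'}+\mathbf f\mathbf f^\top+I$. Let $\psi_i$ be the rows of $G^{1/2}$, so $|\psi_i|^2\le3$. Let $\Sigma_N$ and $\Sigma_n$ be the averages of $\psi_i\psi_i^\top$ over all points and over the training points. The matrices
\[
(\Sigma_N+\gamma)^{-1/2}(\psi_i\psi_i^\top+\gamma)(\Sigma_N+\gamma)^{-1/2}
\]
have average $I$ and norm at most $4/\gamma$. Take $t=\eps/2$ in the matrix inequality above. With probability at least $1-n^{-4}$, we have $\Sigma_N\preceq(1+\eps)\Sigma_n+\gamma$ at every net point.

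If $\beta'$ is the net point of $\hb$, then $\mathbf K_{\hb}+\mathbf f\mathbf f^\top\preceq G$. By Cauchy--Schwarz, the vector $\mathbf h=(h(X_i))_{i\le N}$ satisfies $\mathbf h\mathbf h^\top\preceq B^2G$. So $h(X_i)=\langle w,\psi_i\rangle$ for some $w$ with $|w|\le B$, and
\[
\frac1N\sum_{i\le N}h(X_i)^2\le(1+\eps)\|h\|_n^2+\gamma B^2 .
\]
Together with~\eqref{eq:ghost}, this proves~\eqref{eq:c}. \qed

\subsection{Proof of Lemma~\ref{lem:mult}}

Give $H_\beta\oplus\R$ the Hilbert norm $(\|g-tf_*\|_P^2+\gamma\|g\|_\beta^2)^{1/2}$. Let $(e_l)_{l\ge1}$ be an orthonormal basis of $H_\beta$. The vectors $(g_l,t_l)=((\Sigma_P+\gamma)^{-1/2}e_l,0)$ form an orthonormal basis of the hyperplane $t=0$. Complete it by one vector $(g_0,t_0)$.

The functional $(g,t)\mapsto\langle\xi,g-tf_*\rangle_n$ has squared norm $\sum_{l\ge0}\langle\xi,g_l-t_lf_*\rangle_n^2$. The expectation of this sum is
\[
\frac{\sigma^2}n\sum_{l\ge0}\|g_l-t_lf_*\|_P^2\le\frac{\sigma^2}n\big(1+\N_P(\beta,\gamma)\big).
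\]
Let $W$ be the squared norm multiplied by $n/(1+\N_P(\beta,\gamma))$, and take $t=1$. \qed

\end{document}
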